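# Instance-Optimal Sampling for Planning with Approximate Homomorphisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang, Singh and Lewis bounded the loss, at every node of a local planning problem, of a policy obtained from an approximate homomorphism of an empirical MDP. Their bound requires a number of UCT trajectories that is a tower of exponentials in the planning depth. We determine, for each individual MDP, how many trajectories this guarantee needs. We give a polynomial-time sampling algorithm that meets the guarantee, and a lower bound that applies to every sound planner. For a fixed discount factor, the accuracy-dependent terms of the two bounds agree up to logarithms at every depth. The remaining terms agree up to logarithms and the cube of the depth. We also show that learning a well-separated homomorphism can reduce the accuracy-dependent term exponentially.

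**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** Abstraction; Planning; Sample complexity; Experimental design

## 1. INTRODUCTION

Sample-based planners such as UCT [2] simulate trajectories from the current state. Jiang, Singh and Lewis [1] build an empirical MDP from these trajectories and compress it by an approximate homomorphism [3] with errors $(\epsilon'_T,\epsilon'_R)$. With rewards scaled to $[0,1]$, their main theorem says that the resulting policy $\pi_h$ satisfies

$$\|V^*-V^{\pi_h}\|_\infty\le \frac{2(\epsilon'_R+\eta_R)}{1-\gamma}+\frac{\gamma(\epsilon'_T+\eta_T)}{(1-\gamma)^2}\tag{1}$$

with high probability, for any chosen $\eta_T,\eta_R>0$. The number of trajectories must exceed a tower of exponentials whose height is the planning depth. A tower is inherent in UCT's sampling rule, which can take that long to see the best reward even once [4, 5]. We therefore change how trajectories are sampled. The simulator, the abstraction step and the measure of loss stay the same.

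Later work offers better samplers. CovGame [7] covers all state-action pairs at a near-optimal rate, plus a learning cost equal to the cost of one covering times a factor quadratic in the number of states. Instance-dependent guarantees are known for the root action [6] and for the value of a policy at the root [7, 8, 9, 10]. The latter carry additive terms polynomial in the number of states, which in a local MDP is typically exponential in the depth. The methods of [9, 10] also enumerate policies. The root-value lower bound of [11] is asymptotic in the confidence, as is the analysis of exact policy identification in [13]. Nearly matching bounds at finite confidence are known for the root value under deterministic transitions [12]. To our knowledge, no matching bounds were known for the all-node guarantee (1).

Our results are the following.

1) We define a complexity $\Gamma(\epsilon)+\Phi/p$ for each local MDP. The first term pays for comparing policies, and the second for ruling out unseen nodes.

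2) We give an algorithm that attains (1) with this many trajectories, up to logarithmic and horizon factors (Theorem 1). There is no further term polynomial in the number of nodes.

3) We prove that both terms are necessary on every MDP with nondegenerate Bernoulli rewards, with an absolute constant (Theorem 6).

4) We show that a planner that may assume a well-separated homomorphism can replace $\Gamma$ by the complexity of the abstract MDP (Theorem 7).

The main lesson is that an empirical MDP can be safe to abstract while most of its entries are still coarse. It only has to preserve differences between policies, to relative accuracy.

### 1.1 Preliminaries: layered MDPs, flows and abstractions

A local MDP $M$ has finite layers of nodes $S_0=\{s_0\},S_1,\dots,S_{H-1}$, followed by a terminal node of value $0$. Here $H\ge2$, every node is reachable, and every node has $K\ge2$ actions. There are $N$ *pairs* $x=(s,a)$. Those outside the last layer are *inner*.

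At $x$ the simulator returns a reward in $[0,1]$ with mean $R(x)$ and, independently, a node of the next layer drawn from $P_x$. All trajectories start at $s_0$. The discount is $\gamma\in(0,1]$, and

$$G=\sum_{i<H}\gamma^i\le\min\{H,\,1/(1-\gamma)\}.$$

For $0<p\le1/2$, let $\mathcal M_p$ be the class of such MDPs whose positive transition probabilities are all at least $p$. In [1], $p$ is half the smallest positive transition probability. A planner knows $K,H,\gamma,p$, but not the nodes, $P$ or $R$.

Policies are deterministic unless stated otherwise. The *gap* of $x=(s,a)$ is $g(x)=V^*(s)-Q^*(x)$, and the *loss* of $\pi$ is $\ell^\pi=V^*-V^\pi$. Let $d^\pi_s(y)$ be the expected discounted number of visits to pair $y$ when $\pi$ is run from $s$. Then

$$V^\pi(s)=\langle d^\pi_s,R\rangle,\qquad \ell^\pi(s)=\langle d^\pi_s,g\rangle,\qquad \|d^\pi_s\|_2^2\le\|d^\pi_s\|_1\le G .$$

These vectors are nonnegative, so the difference of two of them has squared Euclidean norm at most $2G$. Hats denote the same quantities in an empirical MDP $\hat M$.

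**Flows.** A *flow* is a function $f\ge0$ on pairs such that $\sum_a f(s,a)=\sum_y f(y)P_y(s)$ at every nonterminal node other than the root. Its *mass* is $|f|=\sum_a f(s_0,a)$. The expected visit counts of any planner form a flow whose mass is the expected number of trajectories. Conversely, the randomized policy that picks $a$ with probability proportional to $f(s,a)$ visits $x$ with probability $f(x)/|f|$. We write

$$\|v\|_f^2=\sum_y v(y)^2/f(y),\qquad\text{with }0/0=0 .$$

**Abstractions.** An *abstraction of $\hat M$ with errors $(\epsilon_T,\epsilon_R)$* is a layer-preserving map $h$ onto the nodes of an MDP $\tilde M$ with rewards in $[0,1]$, such that for all $(s,a)$:

- $|\hat R(s,a)-\tilde R(h(s),a)|\le\epsilon_R$;
- the law of $h(s')$ under $\hat P_{s,a}$ is within $\epsilon_T$ of $\tilde P_{h(s),a}$ in $\ell_1$.

The lift of an optimal policy of $\tilde M$ is denoted $\pi_h$.

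The backward-induction procedure of [1] builds $h$ from the last layer up. It assigns a node to an existing representative if, for every action, their rewards and their distributions over the classes below agree within given tolerances. Otherwise the node becomes a representative. When each class takes its representative's rewards and transitions, the errors are at most the tolerances.

## 2. FROM ACCURATE MODELS TO ACCURATE COMPARISONS

Let $\Psi$ be the least mass of a flow that is at least $1$ on every pair. Let $\Phi\le\Psi$ be the least mass of a flow that is at least $1$ on every inner pair. Define

$$\Gamma(\epsilon)=\min\Big\{|f| : \|d^\pi_s-d^{\pi'}_s\|_f\le \ell^\pi(s)+\ell^{\pi'}(s)+\epsilon\ \text{ for all } s,\pi,\pi'\Big\},\tag{2}$$

where $f$ ranges over flows. This is an all-node version of the designs for differences used in linear bandits [14] and for root values [10, 11]. For $\epsilon\le1$,

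$$\Gamma(\epsilon)\le 2G\Psi/\epsilon^2,\qquad \Psi\le K^Hp^{1-H},\qquad \Psi\le\Phi+4\Gamma(\epsilon).\tag{3}$$

The first bound scales a covering flow, and the second uses the uniform policy. For the third, compare an optimal action with another action at a last-layer node. Constraint (2) forces flow at least $(1+\epsilon)^{-2}\ge1/4$ on both.

**One-step contrasts.** Program (2) has exponentially many constraints, but $N$ vectors control all of them. For $x=(s,a)$, let $\pi[x]$ be $\pi$ with its action at $s$ changed to $a$, and put

$$z^\pi_x=d^{\pi[x]}_s-d^\pi_s,\qquad A^\pi(x)=\langle z^\pi_x,R\rangle=Q^\pi(x)-V^\pi(s).$$

The performance difference identity [15] states that $V^{\pi'}(s)-V^\pi(s)=\langle d^{\pi'}_s,A^\pi\rangle$. It holds for every reward vector, so

$$d^{\pi'}_s-d^\pi_s=\sum_y d^{\pi'}_s(y)\,z^\pi_y .\tag{4}$$

In particular, $f$ is feasible in (2) if $\|z^{\pi^*}_x\|_f\le g(x)+\epsilon/(2G)$ for all $x$ and some optimal $\pi^*$.

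The next two examples have deterministic transitions, two actions and a fixed $\gamma<1$. All their gaps are $0$ or $1/2$. The condition above then holds if $f\ge8G$ everywhere and $f\ge 8G^3/\epsilon^2$ on the supports of the contrasts with gap $0$.

**Claim:** $\Gamma(\epsilon)$ can be exponentially smaller than $\Psi/\epsilon^2$, the cost of taking $\epsilon^{-2}$ samples of every pair.

*Proof by example.* Both root actions have mean reward $3/4$ and lead to the root of one complete binary tree. In that tree, each node's actions have means $3/4$ and $1/4$. Two paths cover the only nonzero contrast with gap $0$. Hence $\Gamma(\epsilon)=O(2^H+\epsilon^{-2})$, while $\Psi=2^{H-1}$. ∎

**Claim:** The transitions and the set of gaps at each node do not determine $\Gamma$, even within a factor $o(H)$.

*Proof by example.* Chain $H/2$ blocks of two layers. The first node of a block has two actions of mean $3/4$, which lead to two different nodes. At each of these, one action continues to the next block. The other exits to a side path with one node per layer. At every node other than the first of a block, the two means are $3/4$ and $1/4$. Here $\Psi=O(H)$.

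If the continuing actions are the better ones, two paths cover all contrasts with gap $0$, so $\Gamma(\epsilon)=O(H+\epsilon^{-2})$.

If the exits are better, compare two optimal policies that differ at the first node of a block. Then (2) requires flow $\gamma^2/\epsilon^2$ on each of the $H$ exits. A trajectory uses at most one exit, so $\Gamma(\epsilon)\ge\gamma^2H/\epsilon^2$. Take $\epsilon^{-2}\ge H$. ∎

Thus a single minimum flow with inverse-squared-gap demands can be too small by a factor of order $H$. A sum of such flows over the layers, in the style of [8], can be too large by the same factor.

## 3. EMPIRICAL MDPS FROM DESIGNED TRAJECTORIES

Fix $\epsilon\in(0,1/2]$, $\delta\in(0,1)$ and $\alpha\in(0,1/100]$. Set

$$J=\lceil\log_2(G/\epsilon)\rceil,\qquad \tau_j=G2^{-j},\qquad L=\log\frac{32NHJ}{p\delta},\qquad \lambda=\frac{G^2\sqrt{2L}}{\alpha},$$

$$m(x)=\frac{4G^3L}{\alpha^2}+\frac{3H^2L}{\alpha^2p}\,\mathbf 1\{x\text{ is inner}\}.$$

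Note that $\epsilon/2<\tau_J\le\epsilon$. Let $L_i$ be $L$ with $N$ replaced by the number of pairs in layer $i$.

**Drawing a model.** Given a flow $f$ of an estimated kernel, Draw$(f)$ samples $\lceil8|f|\rceil$ fresh trajectories with the policy of $f$. It returns the empirical MDP built from the first $\lceil f(x)\rceil$ samples of each pair $x$. If a pair falls short, or a node missed by the survey below appears, the planner halts with an arbitrary output.

**The survey.** The algorithm first builds a rough kernel $P^0$, layer by layer, as in [16]. For $i=0,\dots,H-2$, it finds a least-mass flow through the estimated layers $0,\dots,i$ that is at least $3H^2L_i/(\alpha^2p)$ on every pair of layer $i$. It applies Draw to the pairs of that layer only, finishing trajectories arbitrarily. This gives the rows of $P^0$ in layer $i$, and their supports give the nodes of layer $i+1$. Afterwards $N$ is known.

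---

**Algorithm 1** Sampling an empirical MDP for abstraction. Input: $\epsilon,\delta,\alpha,p$.

1. Run the survey. Let $\pi_0$ be any policy, and let $f_0$ be a least-mass $P^0$-flow with $f_0\ge m$.
2. For $j=0,\dots,J-1$:
   - (a) Draw$(f_j)$. Let $\pi_{j+1}$ be an optimal policy of the result, and let $\hat g$ be its gaps.
   - (b) Draw$(f_j)$ again. Let $\check z_x$ be the contrasts of $\pi_{j+1}$ in this second model.
   - (c) Let $f_{j+1}$ be a least-mass $P^0$-flow $f\ge m$ such that $\|\check z_x\|_f\le(\hat g(x)+\tau_{j+1})/(2\lambda)$ for all $x$.
3. Return $\hat M=$ Draw$(f_J)$.

---

Step 2(c) is a second-order cone program of size polynomial in $N$. A feasible point within a factor two of the optimum suffices. The running time is therefore polynomial in $N$ and the number of trajectories.

## 4. BOUNDING LOSS AND TRAJECTORIES

**Objective of the analysis.** The abstraction is chosen after $\hat M$ is seen, so we bound the loss of all abstractions of $\hat M$ at once. As in [1], the norm is the maximum over all nodes of the true MDP.

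**Theorem 1 (Main Result).** *There is an absolute constant $C$ such that, for every $M\in\mathcal M_p$, the following holds with probability at least $1-\delta$. Algorithm 1 samples*

$$n\le C\alpha^{-2}JL\left(G^4\,\Gamma(\epsilon)+H^3\,\Phi/p\right)$$

*trajectories, and every abstraction $h$ of $\hat M$ with errors $(\epsilon_T,\epsilon_R)$ satisfies*

$$\|V^*-V^{\pi_h}\|_\infty\le(1+3\alpha)\left(2G\epsilon_R+\gamma G^2\epsilon_T\right)+\epsilon .$$

To recover (1), call its right side $E$, and take $\alpha=1/100$ and $\epsilon=\min\{E/3,1/2\}$. Run backward induction with the tolerances $(\epsilon'_T/2,\epsilon'_R/2)$ used in [1], and give each class its representative's rewards and transitions. The loss is at most $1.03E/2+E/3<E$. Scaling a flow shows that $\Gamma(E/3)\le9\Gamma(E)$.

By (3), the tower is replaced by $O(JLH^5(K/p)^H/\epsilon^2)$ even in the worst case. With deterministic transitions we have $\Psi\le N$, and the bound is nearly linear in $N$ up to horizon factors.

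The proof uses four lemmas. Call a kernel $\hat P$ *close* if

$$|\hat P_x(s')-P_x(s')|\le(\alpha/H)P_x(s')\qquad\text{for all }x,s'.$$

A close kernel has the same support as $P$. It changes the probability of each path by a factor in $[1-\alpha,e^\alpha]$. In particular, if $P^0$ is close, then every $P$-flow is dominated by a $P^0$-flow of twice its mass, obtained from the same policy.

**Lemma 2.** *(i) With probability at least $1-3\delta/32$, the survey returns a close $P^0$ using $O(\alpha^{-2}H^3L\Phi/p)$ trajectories.*

*(ii) Suppose $P^0$ is close, and fix a policy $\pi$ and a $P^0$-flow $f\ge m$. With probability at least $1-7\delta/(32HJ)$, Draw$(f)$ returns a model whose kernel is close and in which, for all $x$,*

$$|\hat A^\pi(x)-A^\pi(x)|\le G\sqrt{2L}\,\|z^\pi_x\|_f,\tag{5}$$

$$\|\hat z^\pi_x-z^\pi_x\|_2\le2\sqrt{GL}\,\|z^\pi_x\|_f .\tag{6}$$

*Proof.* We start with (ii). Attach to each pair an independent i.i.d. list of simulator outputs, read in order as the pair is visited. Define the model from the first $t(x)=\lceil f(x)\rceil$ entries of each list. It equals the output of Draw unless some pair falls short.

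The number of visits to $x$ is binomial with mean at least $4f(x)$, and $t(x)\le2f(x)$. By the Chernoff bound, $x$ falls short with probability at most $e^{-f(x)/2}\le e^{-L}$.

An inner pair has at most $1/p$ successors. Each violates closeness with probability at most $2\exp(-\alpha^2p\,t(x)/(3H^2))\le2e^{-L}$.

For (5), put $\xi(y)=\hat R(y)-R(y)+\gamma(\hat P_y-P_y)\hat V^\pi$. Unrolling the identity $\hat Q^\pi(y)-Q^\pi(y)=\xi(y)+\gamma P_y(\hat V^\pi-V^\pi)$ gives

$$\hat A^\pi(x)-A^\pi(x)=\sum_y z^\pi_x(y)\,\xi(y).$$

Reveal the list entries one at a time, from the last layer upward. When the entries of $y$ are revealed, $\hat V^\pi$ is already determined on the next layer. The sum is therefore a martingale. Each of the $t(y)$ entries of $y$ contributes an increment of size at most $G|z^\pi_x(y)|/t(y)$. The squares of these bounds sum to at most $G^2\|z^\pi_x\|_f^2$.

Pinelis's inequality [17, Theorem 3.5] states that a Hilbert-space martingale started at $0$, with increment norms bounded by constants $b_i$, has norm above $\sqrt{2L\sum_i b_i^2}$ with probability at most $2e^{-L}$. This gives (5).

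For (6), repeat the argument with the deterministic vector reward that assigns to each pair its own unit vector. The values are now $\hat d^\pi_{s'}$, and the advantages are the contrasts. Since $\|\hat d^\pi_{s'}-P_y\hat d^\pi\|_2\le\sqrt{2G}$, the same inequality gives (6).

The total failure probability is at most $N(1+2/p+4)e^{-L}\le7\delta/(32HJ)$.

For (i), suppose the rows in layers $0,\dots,i-1$ are close. Then all nodes of layer $i$ are known, and the chosen flow has mass at most $6H^2L\Phi/(\alpha^2p)$. The two Chernoff bounds above apply with $L_i$ in place of $L$. Step $i$ thus fails with probability at most $3\delta/(32HJ)$. Sum over $i$. ∎

The next lemma shows that relative accuracy in the advantages of one good policy carries over to the losses of all policies. Its proof uses potential-based shaping [18].

**Lemma 3.** *Suppose $\hat P$ is close, $\|\ell^\pi\|_\infty\le\tau$, and $|\hat A^\pi(x)-A^\pi(x)|\le(\alpha/G)(g(x)+\tau)$ for all $x$. Then, for every pair $x$, policy $\pi'$ and node $s$,*

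$$|\hat g(x)-g(x)|\le\alpha g(x)+6\alpha\tau,\qquad \ell^{\pi'}(s)\le(1+3\alpha)\,\hat\ell^{\pi'}(s)+5\alpha\tau .$$

*Proof.* Let $W=\hat V^\pi+\ell^\pi$. For $x=(s,a)$ we have $A^\pi(x)+\gamma P_x\ell^\pi-\ell^\pi(s)=-g(x)$. Closeness gives $|(\hat P_x-P_x)\ell^\pi|\le\alpha\tau/G$. Hence

$$\hat R(x)+\gamma\hat P_xW-W(s)=-g(x)+e(x),\qquad|e(x)|\le(\alpha/G)(g(x)+2\tau).\tag{7}$$

Telescoping in $\hat M$ gives

$$\hat V^{\pi'}(s)-W(s)=\langle\hat d^{\pi'}_s,\,e-g\rangle\le2\alpha\tau-(1-\alpha)\langle\hat d^{\pi'}_s,g\rangle .\tag{8}$$

An optimal policy of $M$ uses only pairs with $g=0$, so for it the middle expression is at least $-2\alpha\tau$. Therefore $\|\hat V^*-W\|_\infty\le2\alpha\tau$. Replacing $W$ by $\hat V^*$ on the left of (7) turns that side into $-\hat g(x)$ and changes it by at most $4\alpha\tau$. This proves the first claim.

By (8) and closeness,

$$\hat\ell^{\pi'}(s)\ge(1-\alpha)\langle\hat d^{\pi'}_s,g\rangle-4\alpha\tau\ge(1-\alpha)^2\ell^{\pi'}(s)-4\alpha\tau .$$

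The second claim follows because $\alpha\le1/100$. ∎

The central step is that the data of one round suffice to design the next. The designed flow depends on those data. We handle this by using the Euclidean bound (6), which controls the error in the norms of all candidate flows at once.

**Lemma 4.** *Suppose $P^0$ is close. Suppose also that the conclusions of Lemma 2(ii) hold for $\pi_j$ in each step 2(a), and for $\pi_{j+1}$ in each step 2(b). Then, for $0\le j\le J$ and all $x$,*

$$\|\ell^{\pi_j}\|_\infty\le\tau_j,\qquad\|z^{\pi_j}_x\|_{f_j}\le(g(x)+\tau_j)/\lambda,\tag{9}$$

*and $|f_j|=O\big(\alpha^{-2}L(G^4\Gamma(\epsilon)+H^3\Phi/p)\big)$.*

*Proof.* By (3), some $P$-flow $f^\circ\ge m$ has mass at most

$$\alpha^{-2}L\left(4G^3(\Phi+4\Gamma(\epsilon))+3H^2\Phi/p\right).$$

For $j=0$ we have $|f_0|\le2|f^\circ|$. Statement (9) holds because $\tau_0=G$, $\|z^{\pi_0}_x\|_2^2\le2G$ and $m\ge2\lambda^2/G$.

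Assume (9) for some $j<J$. Write $\tau=\tau_{j+1}=\tau_j/2$, $z_x=z^{\pi_{j+1}}_x$ and $w(x)=g(x)+\tau$.

*Step 1: the new policy and gaps.* By (5), (9) and the choice of $\lambda$, Lemma 3 applies to the model of step 2(a), with policy $\pi_j$ and scale $2\tau$. It gives

$$\|\ell^{\pi_{j+1}}\|_\infty\le10\alpha\tau\le\tau,\qquad 0.88\,w(x)\le\hat g(x)+\tau\le1.12\,w(x).\tag{10}$$

For $x=(s,a)$, the vector $z_x$ therefore compares two policies whose losses at $s$ are at most $g(x)+\tau$ and $\tau$.

*Step 2: the estimated contrasts.* By (4) and (9), every policy $\pi'$ satisfies

$$\|d^{\pi'}_s-d^{\pi_j}_s\|_{f_j}\le(\ell^{\pi'}(s)+2G\tau)/\lambda .$$

Applying this to the two policies that $z_x$ compares gives $\|z_x\|_{f_j}\le6Gw(x)/\lambda$. By (6), simultaneously for every $f\ge m$,

$$\|\check z_x-z_x\|_f\le\frac{\alpha}{2\sqrt{G^3L}}\cdot2\sqrt{GL}\cdot\frac{6Gw(x)}{\lambda}\le\frac{0.06\,w(x)}{\lambda}.\tag{11}$$

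*Step 3: the new flow is sufficient.* Step 2(c), (10) and (11) give

$$\|z_x\|_{f_{j+1}}\le(0.56+0.06)\,w(x)/\lambda .$$

Together with (10), this proves (9) for $j+1$.

*Step 4: the new flow has small mass.* Let $f^*$ attain $\Gamma(\epsilon)$. By (2), Step 1 and $\epsilon<2\tau$,

$$\|z_x\|_{f^*}\le g(x)+2\tau+\epsilon\le4w(x).$$

Take a $P^0$-flow $f\ge144\lambda^2f^*+f^\circ$ with twice the mass of the right side. By (11) and (10),

$$\|\check z_x\|_f\le\left(\tfrac13+0.06\right)\frac{w(x)}{\lambda}\le\frac{\hat g(x)+\tau}{2\lambda}.$$

So $f$ is feasible in step 2(c), and $|f_{j+1}|\le288\lambda^2\Gamma(\epsilon)+2|f^\circ|$. ∎

The last lemma is the bound of Ravindran and Barto, in layered form.

**Lemma 5** ([3]). *An abstraction of $\hat M$ with errors $(\epsilon_T,\epsilon_R)$ satisfies $\|\hat\ell^{\pi_h}\|_\infty\le2G\epsilon_R+\gamma G^2\epsilon_T$.*

*Proof.* Let $v=\tilde V^*\circ h$, which takes values in $[0,G]$, and let $\beta=\epsilon_R+\gamma G\epsilon_T/2$. The quantity $\hat R(s,a)+\gamma\hat P_{s,a}v$ is within $\beta$ of $\tilde Q^*(h(s),a)$. It is thus at most $v(s)+\beta$ for every $a$, and at least $v(s)-\beta$ for $a=\pi_h(s)$. Telescoping gives $\hat V^*\le v+G\beta$ and $\hat V^{\pi_h}\ge v-G\beta$. ∎

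*Proof of Theorem 1.* There are $2J+1\le3J$ draws after the survey. In each, the flow and the relevant policy are fixed beforehand; for the last draw the policy is $\pi_J$. Lemma 2 therefore applies conditionally on the past. All its conclusions hold except with probability at most $3\delta/32+21\delta/32<\delta$.

On this event, Lemmas 2(i) and 4 bound the number of trajectories. By (5) and (9), Lemma 3 applies to the returned model with policy $\pi_J$ and scale $\tau_J\le\epsilon$. It covers every policy, including every $\pi_h$. Lemma 5 completes the proof. ∎

## 5. BOTH TERMS ARE NECESSARY

A planner may sample adaptively and use any abstraction. It stops almost surely and outputs a policy, which must name an action for every possible state, seen or not. Call it *$(\epsilon,\delta)$-sound* if, on every MDP in $\mathcal M_p$, its output $\pi$ satisfies $\|\ell^\pi\|_\infty\le\epsilon$ with probability at least $1-\delta$. Algorithm 1 with the identity abstraction is sound. Some such requirement is needed for a lower bound on an individual MDP, since a planner could otherwise guess the answer.

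**Theorem 6.** *Let $\epsilon\le1/10$ and $\delta<1/4$. Let $M$ have Bernoulli rewards with means in $[1/4,3/4]$, and positive transition probabilities at least $2p$. Every $(\epsilon,\delta)$-sound planner satisfies*

$$\mathbb E_M[n]\ge\frac1{1200}\Big(\Gamma(\epsilon)+\frac{\Phi}{p}\Big)\log\frac1{4\delta}.$$

The condition on transitions holds automatically when $p$ is defined as in [1].

*Proof.* Assume $\mathbb E_M[n]<\infty$. Let $f$ be the flow of expected visit counts in $M$, and put $D=\frac12\log\frac1{4\delta}$.

The standard change-of-measure inequality (see [19]) states that, for any alternative $M'$ and any event $\mathcal E$ determined when the planner stops,

$$\sum_xf(x)\,\mathrm{KL}_x(M,M')\ge\mathrm{kl}\big(\mathbb P_M(\mathcal E),\mathbb P_{M'}(\mathcal E)\big).$$

Here $\mathrm{KL}_x$ is the divergence between the simulator's outputs at $x$, and $\mathrm{kl}$ is the Bernoulli divergence. If $q\ge1/2$ and $q'\le\delta$, then $\mathrm{kl}(q,q')\ge\frac12\log\frac1\delta-\log2=D$. Soundness therefore gives:

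$(*)$ If $M'\in\mathcal M_p$ and $\sum_xf(x)\mathrm{KL}_x(M,M')<D$, then the planner run on $M$ outputs, with probability greater than $1/2$, a policy that is $\epsilon$-optimal at every node of $M'$.

*Step 1: inner pairs.* Fix an inner pair $x$ and a state $s^\dagger$ that does not occur in $M$. Some action $a$ is output at $s^\dagger$ with probability at most $1/2$.

Form $M'$ by multiplying $P_x$ by $1-p$ and sending the remaining mass to $s^\dagger$. At $s^\dagger$, action $a$ pays $1$, the other actions pay $0$, and all actions lead to the same node. Then $M'\in\mathcal M_p$, and every $\epsilon$-optimal policy picks $a$ at $s^\dagger$. Also $\mathrm{KL}_x=-\log(1-p)\le2p$. By $(*)$, $f(x)\ge D/(2p)$. Hence

$$|f|\ge D\Phi/(2p).\tag{12}$$

*Step 2: last-layer pairs.* Change the mean of one such pair $x$ to $7/8$, or to $1/8$. An $\epsilon$-optimal policy must use $x$ in the first alternative and must avoid it in the second. So the conclusion of $(*)$ cannot hold for both. Both divergences at $x$ are below $2$, so $f(x)\ge D/2$. With Step 1, we have $f\ge D/2$ on every pair.

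*Step 3: comparisons.* Fix $s,\pi,\pi'$ with $v=d^\pi_s-d^{\pi'}_s\ne0$, and set

$$u(x)=\frac{\sqrt D}{12}\cdot\frac{v(x)}{f(x)\,\|v\|_f}.$$

Then $\sum_xf(x)u(x)^2=D/144$. Since $f\ge D/2$, this gives $|u(x)|<1/8$.

Consider the two MDPs with kernel $P$ and Bernoulli means $R+u$ and $R-u$. Their means lie in $[1/8,7/8]$, so $\mathrm{KL}_x\le10u(x)^2$. By $(*)$, some policy $\sigma$ is $\epsilon$-optimal in both. In particular,

$$\langle d^\pi_s-d^\sigma_s,\,R+u\rangle\le\epsilon,\qquad\langle d^{\pi'}_s-d^\sigma_s,\,R-u\rangle\le\epsilon .$$

When these are added, the term $\langle d^\sigma_s,u\rangle$ cancels. Since $V^\sigma(s)\le V^*(s)$, we obtain

$$\frac{\sqrt D}{12}\|v\|_f=\langle v,u\rangle\le\ell^\pi(s)+\ell^{\pi'}(s)+2\epsilon .$$

Thus $(576/D)f$ is feasible in (2), and $|f|\ge D\,\Gamma(\epsilon)/576$. With (12), this gives $\Gamma(\epsilon)+\Phi/p\le578|f|/D$. Finally, $|f|=\mathbb E_M[n]$. ∎

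## 6. LEARNED ABSTRACTIONS CAN SAVE TRAJECTORIES

Theorem 6 limits what abstraction can save for a planner that is sound on all of $\mathcal M_p$. The limit can be beaten when distinct abstract nodes are known to be easy to tell apart. The planner then clusters first and pools afterwards, an idea used in [1, 20].

Call $M$ *$\Delta$-separated* if it has an exact homomorphism $h^*$ onto an MDP $M^*$ with the following property. Any two nodes of a layer with different images differ, for some action, by at least $\Delta$ in mean reward or in the $\ell_1$ distance between their laws of $h^*(s')$.

**Theorem 7.** *Let $M\in\mathcal M_p$ be $\Delta$-separated, where $0<\Delta\le1$. There is a planner, given $\Delta$ but not $h^*$, that with probability at least $1-2\delta$ returns a policy with $\|\ell^\pi\|_\infty\le\epsilon$ after*

$$O\Big(JL\big(G^4\,\Gamma_{M^*}(\epsilon)+H^3\Phi/p\big)+\frac{L\Psi}{p\Delta^2}\Big)$$

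*trajectories. Here $\Gamma_{M^*}$ is (2) evaluated in $M^*$.*

*Proof.* Take $\alpha=1/100$. Run the survey, and then Draw a least-mass $P^0$-flow that is at least $75L/(p\Delta^2)$ on every pair. Apply the Chernoff bounds of Lemma 2 with relative error $\Delta/5$, and Hoeffding's inequality to the rewards. With probability at least $1-\delta$, these steps succeed, every mean reward has error at most $\Delta/5$, and every transition row has $\ell_1$ error at most $\Delta/5$.

Run backward induction with tolerances $(\Delta/2,\Delta/2)$. Suppose the layer below is partitioned as by $h^*$. Merging successors does not increase $\ell_1$ errors. So nodes of one class differ empirically by at most $2\Delta/5$, and nodes of different classes differ by at least $3\Delta/5$. By induction, the procedure returns the partition of $h^*$.

Now simulate $M^*$ exactly, by replacing each node with its image and each reward $r$ with a Bernoulli$(r)$ draw. Run Algorithm 1 on $M^*$, and lift an optimal policy of the returned model. We have $M^*\in\mathcal M_p$. Summing a flow over classes shows that $\Phi$ does not increase in $M^*$. An exact homomorphism preserves losses under lifting, so Theorem 1 gives the result. ∎

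For example, take a complete binary tree with Bernoulli$(1/2)$ rewards, and take $p=\Delta=1/2$. Every last-layer pair needs flow $\epsilon^{-2}$, so $\Gamma(\epsilon)\ge2^H/\epsilon^2$. The abstract MDP has one node per layer, so $\Gamma_{M^*}(\epsilon)\le4G/\epsilon^2$ by (3). Up to horizon and logarithmic factors, abstraction turns the product $2^H\epsilon^{-2}$ into the sum $2^H+\epsilon^{-2}$.

## 7. CONCLUSION AND FUTURE WORK

We replaced the tower of exponentials in the loss guarantee of [1] by a trajectory count that is nearly optimal on each MDP. The contributions are: (1) a complexity measure based on comparisons at every node; (2) an algorithm whose empirical MDP is safe for all approximate homomorphisms at once; (3) a lower bound at finite confidence; and (4) a proof that learned abstractions can save trajectories.

The upper and lower bounds still differ by logarithms, by $G^4$ in the first term, and by $H^3$ in the second. The algorithm also needs the bound $p$, and it solves convex programs where UCT makes only local updates. Closing the horizon gaps and reducing the computation remain open.
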